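# The mesh ratio in kernel-based interpolation of rough manifold-to-manifold maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Wendland interpolate maps between compact manifolds by combining a kernel of Sobolev smoothness $\sigma$ with a closest point projection. For maps of lower smoothness $\beta$ they assume quasi-uniform data sites, because the underlying estimate of Narcowich, Ward and Wendland contains the factor $\rho^{\sigma-\beta}$, where $\rho$ is the mesh ratio. We show that, on an $m$-dimensional manifold and for $m/2<\beta<\sigma$, this exponent can be lowered in the $L_2$-estimate if and only if $m=1$ and $\sigma-1/2\notin\mathbb N$, or $m=2$ and $\sigma<3/2$. In these cases quasi-uniformity can be dropped for $\beta$ close to $\sigma$. For $m\ge2$ and $\sigma>3/2$ the estimate is attained up to a constant, and the worst-case uniform error of the projected interpolant at fill distance $h$ has the exact order $\min\{1,h^{\beta-m/2}\rho^{\sigma-\beta}\}$. In the same range, for Matérn kernels, Stiefel targets and $\beta\ne m/2+1$, we also determine the order of the larger mesh ratio at which the closest point can cease to be unique.

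## 1 Introduction

Positive definite kernels give a simple way of reconstructing a function from its values at scattered sites $X=\{x_1,\dots,x_N\}$ on a compact $m$-dimensional manifold $\mathcal M$. Fischer and Wendland [6] have recently carried this over to maps $f:\mathcal M\to\mathcal N$ with values in a compact submanifold $\mathcal N\subseteq\mathbb R^\ell$. They form the componentwise interpolant $I_Xf$ and, as in projection-based finite elements [8], compose it with the closest point projection onto $\mathcal N$. This requires $I_Xf$ to stay in a tubular neighborhood of $\mathcal N$.

The smoothness of $f$ is usually unknown, so the kernel may be too smooth. If it reproduces $H^\sigma(\mathcal M)$ while $f\in H^\beta(\mathcal M)$ with $m/2<\beta<\sigma$, the available estimate is
$$
\|f-I_Xf\|_{W_p^\mu(\mathcal M)}\le C\,h_X^{\beta-\mu-m(1/2-1/p)_+}\rho_X^{\sigma-\beta}\,\|f\|_{H^\beta(\mathcal M)},\tag{1.1}
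$$
where $h_X$ is the fill distance and $\rho_X$ the mesh ratio. Because of the factor $\rho_X^{\sigma-\beta}$, rough maps are treated in [6, Theorem 4.7] only for quasi-uniform sets. The factor matters more here than in the scalar case, since a large error can leave the method undefined.

Earlier work related to (1.1) falls into three groups.

1. Upper bounds for rough functions were proved by Brownlee and Light [3] and by Narcowich, Ward and Wendland [11]. Fuselier and Wright [7] transferred the latter to submanifolds, and Tuo and Wang [16] obtained analogues for misspecified kriging.
2. For bounded mesh ratio, the dependence on the fill distance is well understood. See the inverse theorems of Wenzel [17] and the results on manifolds in [9].
3. For univariate splines, arbitrary knots are a classical subject. Cubic spline interpolants of continuous functions can diverge [12], whereas Shadrin's theorem [13] bounds the $k$th derivative of spline interpolants of degree $2k-1$ independently of the knots.

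We are not aware of a lower bound matching the power of $\rho_X$ in (1.1). In this paper we decide, for every $m$ and $\sigma$, whether that power is optimal.

1. If $m\ge2$ and $\sigma>3/2$, then (1.1) is attained up to a constant, for all small fill distances and all large mesh ratios. This includes every case with $m\ge3$. The lower bound holds for any interpolant of nearly minimal $H^\sigma$-norm (Theorem 3.3).
2. If $m=1$ and $\sigma-1/2\in\mathbb N$, or $m=2$ and $\sigma=3/2$, the $L_2$-estimate is attained up to a power of $\log\rho_X$ (Theorem 3.4).
3. In all remaining cases the exponent can be lowered, and for $\beta$ close to $\sigma$ the mesh ratio disappears (Theorem 3.6).

For manifold-valued maps, the first case leads to two thresholds for the quantity $\Theta=h^{\beta-m/2}\rho^{\sigma-\beta}$. For every target, the worst-case uniform error has order $\min\{1,\Theta\}$, and $I_Xf$ can leave the tubular neighborhood once $\Theta$ is large (Theorem 4.1). For Matérn kernels, Stiefel targets and $\beta\neq m/2+1$, the closest point nevertheless remains unique, and the homotopy class correct, until $\Theta$ reaches the order $h^{-\min\{1,\beta-m/2\}}$. At that order uniqueness can fail (Theorem 4.4).

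The lower bounds use two staggered grids of width $\varepsilon$ in parallel hyperplanes at a distance of order $\varepsilon^{\sigma-1/2}$. A rough function can take slightly different values on the two grids by oscillating. An interpolant of small $H^\sigma$-norm has to tilt instead. For $\sigma=2$ the same scaling is known to be critical for oscillating boundaries in plate problems [1]. The positive result combines an extension operator in the tradition of [2, 5] with an elementary case of Shneiberg's perturbation principle [14].

Section 2 collects the required material on kernel interpolation. Section 3 treats scalar-valued functions and Section 4 manifold-valued maps. In Section 5 we apply the results to the kernels used in [6].

## 2 Kernel-based interpolation on embedded submanifolds

Throughout, $\mathcal M\subseteq\mathbb R^d$ is a smooth, compact, connected submanifold of dimension $m\geq 1$ without boundary. The real-valued function $\Phi\in C(\mathbb R^d)\cap L_1(\mathbb R^d)$ satisfies
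$$
c(1+\|\omega\|_2^2)^{-\tau}\le\widehat\Phi(\omega)\le C(1+\|\omega\|_2^2)^{-\tau}\tag{2.1}
$$
with some $\tau>d/2$. Put $\sigma=\tau-(d-m)/2$. By [7, Theorem 5], $\Psi(x,y)=\Phi(x-y)$ is the reproducing kernel of $H^\sigma(\mathcal M)$ for an equivalent inner product $\langle\cdot,\cdot\rangle_\Psi$. Interpolation from $V_X=\operatorname{span}\{\Psi(\cdot,x_j)\}$ is the orthogonal projection for this inner product. We write it as $I_Xf=\sum_jf(x_j)\chi_j$.

We use the norms $\|u\|_s=\|\Lambda^su\|_{L_2(\mathcal M)}$ with $\Lambda=(1-\Delta_{\mathcal M})^{1/2}$. For $s\ge0$ they are equivalent to those defined by charts. The top-order Sobolev–Slobodeckij seminorm is $|\cdot|_{W_p^\mu}$, and $\pi_k$ denotes the polynomials of degree at most $k$. With the intrinsic distance, let
$$
h_X=\sup_{x\in\mathcal M}\min_jd_{\mathcal M}(x,x_j),\qquad q_X=\tfrac12\min_{i\ne j}d_{\mathcal M}(x_i,x_j),\qquad\rho_X=h_X/q_X .
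$$
For $0<h\le1\le\rho$, let $\mathcal X(h,\rho)$ consist of all $X$ with $h_X\le h$ and $q_X\ge q:=h/\rho$. We always assume $m/2<\beta<\sigma$ and set
$$
E_{\mu,p}=h^{\beta-\mu-m(1/2-1/p)_+}\rho^{\sigma-\beta},\qquad\Theta=E_{0,\infty}=h^{\sigma-m/2}q^{\beta-\sigma}.
$$
The constants $c,C,h_0,\rho_0>0$, and those implied by $\asymp$, never depend on $X$, $h$, $\rho$ or the function being interpolated.

**Definition 2.1.** The pair $(m,\sigma)$ is *regular* if $m\ge2$ and $\sigma>3/2$. It is *critical* if $m=1$ and $\sigma-1/2\in\mathbb N$, or $m=2$ and $\sigma=3/2$. Otherwise it is *exceptional*.

We call $(\mu,p)$ *admissible* for $s>m/2$ if $1\le p\le\infty$ and $0\le\mu\le\lceil s-m(1/2-1/p)_+\rceil-1$, with $\mu\in\mathbb N_0$ if $p=\infty$. For $p=2$ we also admit all $0\le\mu\le s$. The following facts are standard.

**(S1)** If $u\in H^s(\mathcal M)$ vanishes on $X$, $h_X\le h_0$, and $(\mu,p)$ is admissible for $s$, then $\|u\|_{W_p^\mu}\le Ch_X^{s-\mu-m(1/2-1/p)_+}\|u\|_s$. See [7] and [6, Theorem 3.10]. The full range for $p=2$ follows by interpolation.

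**(S2)** On a cube $B$ we have $\inf_{P\in\pi_k}\|u-P\|_{W_p^\mu(B)}\le C|u|_{W_p^\mu(B)}$ for $0\le\mu\le k+1$, see [4].

**(S3)** If functions $u_j$ have supports of bounded overlap and $s\geq0$, then $\|\sum u_j\|_{H^s}^2\le C\sum\|u_j\|_{H^s}^2$. This is immediate from the Slobodeckij form of the norm.

**(S4)** For $s>0$ we have $\|uv\|_{H^s}\le C(\|u\|_{L_\infty}\|v\|_{H^s}+\|v\|_{L_\infty}\|u\|_{H^s})$. If $g$ is smooth and $g(0)=0$, then $\|g\circ u\|_{H^s}\le C(g,\|u\|_{L_\infty})\|u\|_{H^s}$, also for vector-valued $u$. See [15].

The next lemma restates the proof of (1.1) from [11, 7] in the form we need.

**Lemma 2.2.** *Let $h\le h_0$, $X\in\mathcal X(h,\rho)$ and $f\in H^\beta(\mathcal M)$.*

1. *There is a smooth $f_q$ with $f_q=f$ on $X$ and $\|f_q\|_s\le Cq^{\beta-s}\|f\|_\beta$ for $\beta\le s\le\sigma$.*
2. *If $I_X$ has norm at most $K$ on $H^s(\mathcal M)$ for some $s\in[\beta,\sigma]$, then $\|f-I_Xf\|_\beta\le C(1+K)\rho^{s-\beta}\|f\|_\beta$.*

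*Proof.* Extend $f$ to $H^{\beta+(d-m)/2}(\mathbb R^d)$. By [11, Theorem 3.4], the extension has an interpolant on $X$ of bandwidth $C/q$ whose norm in this space is at most $C\|f\|_\beta$. Bernstein's inequality and the trace theorem give the first statement. For the second, (S1) yields
$$
\|f-I_Xf\|_\beta\le\|f-f_q\|_\beta+\|f_q-I_Xf_q\|_\beta\le C\|f\|_\beta+C(1+K)h^{s-\beta}\|f_q\|_s.\qquad\square
$$

Taking $s=\sigma$ and applying (S1) once more gives (1.1).

Let $\langle\cdot,\cdot\rangle$ be the duality between $H^{-s}(\mathcal M)$ and $H^s(\mathcal M)$. The operator $T\nu(x)=\langle\nu,\Psi(x,\cdot)\rangle$ is the Riesz isomorphism $H^{-\sigma}\to H^\sigma$ of $\langle\cdot,\cdot\rangle_\Psi$. It factors as $T\nu=\operatorname{tr}(\Phi*\operatorname{tr}^*\nu)$, where $\operatorname{tr}$ is the restriction to $\mathcal M$. Hence
$$
\mathsf T=\Lambda^\sigma T\Lambda^\sigma
$$
is self-adjoint and coercive on $L_2(\mathcal M)$. By (2.1) and the trace theorem, it is bounded on $H^t(\mathcal M)$ for $|t|<\sigma$.

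**Lemma 2.3.** *Let $\mathsf G$ be self-adjoint on $L_2(\mathcal M)$ with $c\le\mathsf G\le C$, and let it have norm at most $C$ on $H^{t_0}(\mathcal M)$, where $t_0>0$. There are $t_1\in(0,t_0]$ and $C'$, depending only on $c,C,t_0$, such that $\mathsf G^{-1}$ has norm at most $C'$ on $H^t(\mathcal M)$ for $|t|\le t_1$.*

*Proof.* The operator $1-\mathsf G/C$ has norm at most $1-c/C$ on $L_2$. By duality, it has norm at most $2$ on both $H^{t_0}$ and $H^{-t_0}$. By interpolation, its norm on $H^t$ is at most $(1-c/C)^{1-|t|/t_0}2^{|t|/t_0}$. For small $|t|$ the Neumann series converges. $\square$

## 3 Interpolation of rough scalar-valued functions

We treat the three cases of Definition 2.1 in turn.

### 3.1 The regular case

Let $m\ge2$. We first work in the cube $B=(-4,4)^m$ and write $y=(y',y_m)$. Put $D_+=(1,2)^{m-1}$, $D_-=(-2,-1)^{m-1}$ and $D=D_+\cup D_-$. Fix $\zeta\in C_c^\infty(B)$ that equals $1$ on $D_+\times[-1,1]$ and $0$ on $D_-\times[-1,1]$, and set $\phi(y)=y_m\zeta(y)$.

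For $a\ge1$ and $1/\varepsilon\in\mathbb N$ let
$$
\eta=a\,\varepsilon^{\sigma-1/2},
$$
where $\varepsilon$ is always so small that $\eta\le1$. Define
$$
Y=\Big((\varepsilon\mathbb Z^{m-1}\cap D)\times\{0\}\Big)\cup\Big(\big((\varepsilon\mathbb Z^{m-1}+\tfrac\varepsilon2e_1)\cap D\big)\times\{\eta\}\Big),\qquad Y_+=Y\cap(D_+\times\{\eta\}).
$$
The points of $Y$ are at least $\varepsilon/2$ apart, however small $\eta$ is. Fix a smooth $\theta$ supported in $\{\|y\|_2<1/4\}$ with $0\le\theta\le1$ and $\theta(0)=1$. The function $b=\sum_{y\in Y_+}\theta((\cdot-y)/\varepsilon)$ is a sum of at most $C\varepsilon^{1-m}$ disjoint bumps, and
$$
\phi=\eta\,b\quad\text{on }Y.
$$

Finally, put $n_0=\lceil\sigma\rceil$ and fix $\psi\in C_c^\infty(D)$ that is orthogonal to $\pi_{n_0}$ and satisfies $\int_{D_+}\psi=1$. Such a function exists because its moments on $D_-$ can be prescribed freely.

**Lemma 3.1.** *Let $m\ge2$ and let $u\in H^\sigma(B)$ equal $\phi$ on $Y$. Then $G(t)=\int\psi(y')u(y',t)\,dy'$ satisfies*
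$$
\|G\|_{H^\sigma(-1,1)}\le C_1\|u\|_{H^\sigma(B)},\qquad|G(\eta)-G(0)-\eta|\le C_1\varepsilon^{\sigma-1/2}\big(\|u\|_{H^\sigma(B)}+\eta\big),
$$
*where $C_1\geq1$ is independent of $a$ and $\varepsilon$.*

*Proof.* The first bound follows by extending $u$ to $\mathbb R^m$ and using the Fourier transform. For the second, let $t\in\{0,\eta\}$ and $g=\psi\cdot(u-\phi)(\cdot,t)$. Then $\int g=G(t)-t$. With $s=\sigma-1/2$, the trace theorem gives $\|g\|_{H^s}\le C(\|u\|_{H^\sigma(B)}+\eta)$.

Regard $g$ as a function on $\mathbb R^{m-1}/8\mathbb Z^{m-1}$. As $s>(m-1)/2$, its Fourier series converges absolutely. It vanishes on a translate of $\varepsilon\mathbb Z^{m-1}$, and averaging the series over this grid leaves only the coefficients with index in $(8/\varepsilon)\mathbb Z^{m-1}$. Hence, by the Cauchy–Schwarz inequality,
$$
|\widehat g(0)|\le\sum_{j\ne0}|\widehat g(8j/\varepsilon)|\le C\varepsilon^s\|g\|_{H^s}.\qquad\square
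$$

We now transfer $Y$ to $\mathcal M$. Identify a fixed closed cube inside a coordinate domain with its image in $\mathcal M$. For $h'=c_0h$ it contains $L_h\asymp h^{-m}$ disjoint patches $z_i+h'B$. We use $L$ of them, where $L\in\{1,L_h\}$. Let $X$ consist of the $L$ sets $z_i+h'Y$ and of a maximal $h'$-separated subset of the complement of these $L$ patches.

Then $h_X\le Ch'$ and $q_X\ge c\,\varepsilon h'$. Choosing $c_0$ small, and then $1/\varepsilon=\lfloor c_0'\rho\rfloor$ with $c_0'$ small, we obtain $X\in\mathcal X(h,\rho)$.

Let $\phi_*$ and $b_*$ be the sums of the rescaled copies of $\phi$ and $b$ in the $L$ patches. Then $\phi_*=\eta b_*$ on $X$. Counting bumps for integer $s$ and interpolating gives
$$
\|\phi_*\|_s\le CL^{1/2}h^{m/2-s},\qquad\|b_*\|_s\le CL^{1/2}h^{m/2-s}\rho^{s-1/2},\qquad0\le s\le2\sigma.\tag{3.1}
$$
For $w\in H^\sigma(\mathcal M)$, scaling shows that the functions $w_i=w(z_i+h'\cdot)$ satisfy
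$$
\sum_{i=1}^L\|w_i\|_{H^\sigma(B)}^2\le Ch^{-m}\big(\|w\|_0+h^\sigma\|w\|_\sigma\big)^2.\tag{3.2}
$$
None of these constants depends on $a$.

**Lemma 3.2.** *Let $(m,\sigma)$ be regular and $K_0\ge1$. One can choose $a$ and $c_*>0$ so that the following holds for $h\le h_0$ and $\rho\ge\rho_0$. Let $w=\phi_*$ on $X$ and $\|w\|_\sigma\le K_0\|\phi_*\|_\sigma$. Then there is a union $\Gamma$ of patches on which $|w|\le C$, such that every function $e$ with $|e-w|\le c_*$ on $\Gamma$ satisfies*
$$
\|e\|_{W_p^\mu(\mathcal M)}\ge c\,L^{1/p}h^{m/p-\mu}
$$
*for $(\mu,p)$ admissible for $\sigma$.*

*Proof.* Applying (S1) to $w-\phi_*$ and using (3.1), we find $\|w\|_0\le CL^{1/2}h^{m/2}$. Thus the sum in (3.2) is at most $CL$. Consequently $\|w_i\|_{H^\sigma(B)}\le K$ for at least $L/2$ indices $i$, where $K$ depends on $K_0$ but not on $a$. Let $\Gamma$ be the union of these patches. The Sobolev embedding gives $|w|\le C$ on $\Gamma$.

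Now choose $a=2C_1(K+1)$ and apply Lemma 3.1 to one of these $w_i$. It gives $G(\eta)-G(0)\ge\eta/2$, so $\|G'\|_{L_\infty}\ge1/2$. Since $\sigma>3/2$, the embedding $H^\sigma(-1,1)\subseteq C^1[-1,1]$ is compact. By Ehrling's lemma,
$$
\|G'\|_{L_\infty}\le\frac1{4C_1K}\|G\|_{H^\sigma}+C\|G\|_{L_1},
$$
and therefore $\|G\|_{L_1(-1,1)}\ge c$.

The function $G$ does not change if a polynomial from $\pi_{n_0}$ is subtracted from $w_i$. Hence $w_i$ has $L_1(B)$-distance at least $c$ from $\pi_{n_0}$. If $c_*$ is small, the same holds for $e_i=e(z_i+h'\cdot)$, and (S2) gives $|e_i|_{W_p^\mu(B)}\ge c$. Scaling back and summing over the disjoint patches completes the proof. $\square$

We choose $L=1$ if $p\ge2$ and $L=L_h$ if $p<2$. With $a$ fixed, this gives
$$
\|\eta b_*\|_\beta\le CL^{1/2}\Theta^{-1},\qquad L^{1/p-1/2}h^{m/p-\mu}\,\Theta\asymp E_{\mu,p}.\tag{3.3}
$$

**Theorem 3.3.** *Let $(m,\sigma)$ be regular, let $(\mu,p)$ be admissible for $\beta$, and let $K_0\ge1$. For all $h\le h_0$ and $\rho\ge\rho_0$ there are $X\in\mathcal X(h,\rho)$ and a smooth $f\ne0$ such that*
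$$
\|f-w\|_{W_p^\mu(\mathcal M)}\ge c\,h^{\beta-\mu-m(1/2-1/p)_+}\rho^{\sigma-\beta}\|f\|_\beta
$$
*for every interpolant $w$ of $f$ on $X$ whose $H^\sigma$-norm is at most $K_0$ times the least possible one. In particular, the bound holds for $w=I_Xf$.*

*Proof.* Take $f=\eta b_*$. Since $\phi_*$ interpolates $f$, Lemma 3.2 applies to $w$. For large $\rho_0$ we have $|f|\le\eta\le c_*$, so we may take $e=w-f$. The bound now follows from (3.3). The interpolant $I_Xf$ minimizes an equivalent norm and therefore qualifies for a suitable $K_0$. $\square$

The proof uses only one chart and (S1). It therefore applies equally to bounded Lipschitz domains, the original setting of [11].

### 3.2 The critical case

Here the compact embedding used above is lost. We use the orthogonality of kernel interpolation instead.

**Theorem 3.4.** *Let $(m,\sigma)$ be critical. For all $h\le h_0$ and $\rho\ge\rho_0$ there are $X\in\mathcal X(h,\rho)$ and a smooth $f\ne0$ with*
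$$
\|f-I_Xf\|_0\ge c\,h^\beta\rho^{\sigma-\beta}(\log\rho)^{-C}\|f\|_\beta .
$$

*Proof.* Put $k=\sigma-1/2$ and $\eta=\varepsilon^k$. For $m=2$ we use the previous configuration with $a=1$. For $m=1$ we take
$$
Y=\{0,\varepsilon,\dots,k\varepsilon\},\qquad Y_+=\{k\varepsilon\},\qquad\phi(y)=\frac{\zeta(y)}{k!}\prod_{j=0}^{k-1}(y-j\varepsilon),
$$
where $\zeta\in C_c^\infty(B)$ equals $1$ on $[-1,1]$. In both cases define $X$, $\phi_*$ and $b_*$ as before, with $L=1$. Then (3.1) and (3.2) hold. Let $f=\eta b_*$ and $w=I_Xf=I_X\phi_*$.

The $k$th forward difference of any $G\in H^{k+1/2}(-1,1)$ satisfies
$$
|\Delta_\varepsilon^kG(0)|\le C\|G\|_{H^{k+1/2}}\Big(\int_{\mathbb R}\frac{\min\{2,\varepsilon|\omega|\}^{2k}}{(1+\omega^2)^{k+1/2}}\,d\omega\Big)^{1/2}\le C\varepsilon^k\sqrt{\log(1/\varepsilon)}\,\|G\|_{H^{k+1/2}} .
$$
For $m=1$ we apply this to $G=w_1$, for which $\Delta_\varepsilon^kG(0)=\varepsilon^k$. For $m=2$ we combine it with Lemma 3.1. In both cases $\|w_1\|_{H^\sigma(B)}\ge c(\log\rho)^{-1/2}$ for large $\rho$. With $A_0=h^{-m/2}\|w\|_0$ and $A_1=h^{\sigma-m/2}\|w\|_\sigma$, estimate (3.2) gives
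$$
A_0+A_1\ge c(\log\rho)^{-1/2}.\tag{3.4}
$$

By Lemma 2.3 with $\mathsf G=\mathsf T$, the map $T^{-1}:H^{\sigma+t}\to H^{-\sigma+t}$ is bounded for some $t\in(0,\sigma)$. Hence
$$
\|w\|_\Psi^2=\langle\phi_*,w\rangle_\Psi=\langle T^{-1}\phi_*,w\rangle\le C\|\phi_*\|_{\sigma+t}\|w\|_{\sigma-t}\le Ch^{m/2-\sigma-t}\|w\|_0^{t/\sigma}\|w\|_\sigma^{1-t/\sigma}.
$$
This says $A_1\le CA_0^{t/(\sigma+t)}$. Together with (3.4) it yields $\|w\|_0\ge ch^{m/2}(\log\rho)^{-C}$. The claim follows, because (3.1) gives $\|f\|_0\le Ch^{m/2}\rho^{-\sigma}$ and $\|f\|_\beta\le Ch^{m/2-\beta}\rho^{\beta-\sigma}$. $\square$

### 3.3 The exceptional case

The main step is an extension operator that works for a whole interval of Sobolev orders at once.

**Proposition 3.5.** *Let $m=1$ and $k\in\mathbb N$, or $m=2$ and $k=1$. Let $k-1+m/2<s_0<s_1<k+1/2$. For every finite $Y\subseteq\mathbb R^m$ there is a linear operator $\mathcal E$ such that $\mathcal Eu$ depends only on $u|_Y$, agrees with $u$ on $Y$, and satisfies*
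$$
\|\mathcal Eu\|_{H^s(\mathbb R^m)}\le C\|u\|_{H^s(\mathbb R^m)},\qquad s_0\le s\le s_1,
$$
*with $C$ independent of $Y$.*

*Proof.* By interpolation it suffices to bound one and the same operator for $s\in\{s_0,s_1\}$. All cubes $Q$ below are dyadic with side length $r_Q\le1$, and $\lambda Q$ is the closed concentric dilate.

*Step 1: local errors.* Put $[v]_Q=\sum_{j<k}r_Q^j\|D^jv\|_{L_\infty(7Q)}$. If $r_Q<1$, let $U_Q\in\pi_k$ minimize $[u-U_Q]_Q$. If $r_Q=1$, let $U_Q=0$. With $e_Q=[u-U_Q]_Q$ we claim
$$
\sum_Qr_Q^{m-2s}e_Q^2\le C\|u\|_{H^s}^2.\tag{3.5}
$$
For the unit cubes this is the Sobolev embedding. For $j\ge1$ consider the seminorm $N_j(u)=(\sum_{r_Q=2^{-j}}r_Q^me_Q^2)^{1/2}$. The Sobolev embedding, (S2) and scaling give $N_j(u)\le C2^{-js'}\|u\|_{H^{s'}}$ for $k-1+m/2<s'\le k+1$. Applying this with $s'=s\pm\delta$ to the Littlewood–Paley pieces $u_i$ of $u$, we get
$$
2^{js}N_j(u)\le C\sum_i2^{-\delta|i-j|}2^{is}\|u_i\|_{L_2}.
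$$
Young's inequality proves (3.5).

*Step 2: counting cubes.* Call $Q$ *occupied* if $7Q$ meets $Y$. Call it *full* if it is occupied and
$$
\|P\|_{L_\infty(7Q)}\le A\max_{Y\cap7Q}|P|\qquad\text{for all }P\in\pi_k,
$$
where the large constant $A$ is fixed below.

If $Q$ is occupied but not full, some $P\in\pi_k$ has norm $1$ on $7Q$ and modulus less than $1/A$ on $Y\cap7Q$. For $m=2$, this places $Y\cap7Q$ within distance $Cr_Q/A$ of a line. For $m=1$, factorizing $P$ shows that $Y\cap7Q$ lies within distance $7r_Q/(A^{1/k}-1)$ of its at most $k$ complex zeros. Thus, for any $n_1$ and all sufficiently large $A$, a cube that is not full has at most $C_02^{n_1(m-1)}$ occupied descendants $n_1$ generations below it. Here $C_0$ depends only on $k$.

Put $\gamma=(2k+1-2s_1)/3>0$. Fix $n_1$ with $C_0\le2^{n_1\gamma}$, and then fix $A$. Ancestors of occupied cubes are occupied, so the count can be iterated. For every cube $Q'$ and every $n\geq1$ we obtain
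$$
\#\{Q\subseteq Q'\text{ occupied}:\ r_Q=2^{-n}r_{Q'},\ \text{no }Q''\text{ with }Q\subseteq Q''\subsetneq Q'\text{ is full}\}\le C2^{n(m-1+\gamma)}.\tag{3.6}
$$

*Step 3: the operator.* Let $Q$ be full with $r_Q<1$. Applying the Hahn–Banach theorem to the coefficient functionals gives a linear map $\mathcal R_Q$ into $\pi_k$ that reproduces $\pi_k$ and satisfies $\|\mathcal R_Qv\|_{L_\infty(7Q)}\le C\max_{Y\cap7Q}|v|$. For unit cubes set $\mathcal R_Q=0$. For any $Q$, let $Q^*$ be the smallest cube containing $Q$ that is full or a unit cube.

A *leaf* is a maximal cube $Q$ with $\#(Y\cap3Q)\le k$. The leaves tile $\mathbb R^m$. Touching leaves differ in size by a factor of at most $2$, since otherwise the tripled parent of the smaller would lie in the triple of the larger. Hence the cubes $\frac65Q$ have bounded overlap. Moreover, there is a partition of unity $\theta_Q$, indexed by the leaves, with $\operatorname{supp}\theta_Q\subseteq\frac{11}{10}Q$ and $|D^j\theta_Q|\le C_jr_Q^{-j}$.

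If $Q$ is a leaf with $r_Q<1$, then $7Q$ contains the tripled parent, and hence more than $k$ points of $Y$. Choose $k$ of them, including all of $Y\cap3Q$. For a unit leaf choose just the points of $Y\cap3Q$. Let $\mathcal L_Q$ be polynomial interpolation of least degree at the chosen points, with $\mathcal L_Q=0$ if there are none. Newton's formula gives $\|\mathcal L_Qv\|_{L_\infty(7Q)}\le C[v]_Q$. For $m=2$ this is trivial, as there is at most one point.

Define
$$
P_Q=\mathcal R_{Q^*}u+\mathcal L_Q(u-\mathcal R_{Q^*}u),\qquad\mathcal Eu=\sum_{Q\text{ leaf}}\theta_QP_Q .
$$
This depends linearly on $u|_Y$. It interpolates, because $P_Q=u$ on $Y\cap3Q$.

*Step 4: the bound.* For a leaf $Q$ we have
$$
u-P_Q=(1-\mathcal L_Q)(u-U_Q)+(1-\mathcal L_Q)(U_Q-\mathcal R_{Q^*}u).
$$
On $7Q$ the first term is bounded by $Ce_Q$. The second vanishes if $r_Q=1$. Otherwise $\mathcal L_Q$ reproduces $\pi_{k-1}$, so the second term is bounded by $Cr_Q^k|D^k(U_Q-\mathcal R_{Q^*}u)|$.

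If $Q''$ is the parent of $Q'$, then $|U_{Q'}-U_{Q''}|\le e_{Q'}+e_{Q''}$ on $7Q'$. Also, $|U_{Q^*}-\mathcal R_{Q^*}u|\le Ce_{Q^*}$ on $7Q^*$. Markov's inequality and telescoping therefore give
$$
d_Q:=\|u-P_Q\|_{L_\infty(7Q)}\le C\sum_{Q\subseteq Q'\subseteq Q^*}(r_Q/r_{Q'})^ke_{Q'} .
$$
We apply the Cauchy–Schwarz inequality with the weights $(r_Q/r_{Q'})^\gamma$ and interchange the sums:
$$
\sum_{Q\text{ leaf}}r_Q^{m-2s}d_Q^2\le C\sum_{Q'}r_{Q'}^{m-2s}e_{Q'}^2\sum_{\substack{Q\text{ leaf}\\Q\subseteq Q'\subseteq Q^*}}(r_Q/r_{Q'})^{m+2k-2s-\gamma}.
$$
The last exponent is at least $m-1+2\gamma$. Leaves with $r_Q<1$ are occupied, so by (3.6) the inner sum is at most $C\sum_n2^{-n\gamma}$. By (3.5), the whole expression is at most $C\|u\|_{H^s}^2$.

Finally, (S2), norm equivalence on $\pi_k$ and scaling give
$$
\|\theta_Q(u-P_Q)\|_{H^s(\mathbb R^m)}\le C\big(|u|_{H^s(\frac65Q)}+r_Q^{m/2-s}d_Q\big).
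$$
Applying (S3) to $u-\mathcal Eu=\sum\theta_Q(u-P_Q)$ completes the proof. $\square$

**Theorem 3.6.** *Let $(m,\sigma)$ be exceptional. There is a $t_1\in(0,\sigma-m/2)$, depending only on $\mathcal M$ and $\Phi$, such that $I_X$ is bounded on $H^s(\mathcal M)$ for $|s-\sigma|\le t_1$, uniformly over all finite sets $X$. Consequently, for $h_X\le h_0$ and $(\mu,p)$ admissible for $\beta$,*
$$
\|f-I_Xf\|_{W_p^\mu(\mathcal M)}\le C\,h_X^{\beta-\mu-m(1/2-1/p)_+}\rho_X^{(\sigma-t_1-\beta)_+}\|f\|_\beta .
$$

*Proof.* Since $(m,\sigma)$ is exceptional, Proposition 3.5 applies on an interval $[\sigma-t_0,\sigma+t_0]$. We split $u$ by a partition of unity, apply the proposition in each chart, and multiply each result by a cut-off that equals $1$ on the support of the corresponding partition function. This gives an operator $\mathcal E$ on $\mathcal M$ with the same properties relative to $X$. It is a projection, and its adjoint maps into $\operatorname{span}\{\delta_{x_j}\}$.

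The projection $\mathsf E=\Lambda^\sigma\mathcal E\Lambda^{-\sigma}$ and its $L_2$-adjoint are uniformly bounded on $H^t$ for $|t|\le t_0$. So is
$$
\mathsf G=\mathsf E\mathsf T\mathsf E^*+(1-\mathsf E)(1-\mathsf E^*).
$$
Moreover, $\langle\mathsf Gv,v\rangle\ge c\|\mathsf E^*v\|_0^2+\|v-\mathsf E^*v\|_0^2\ge c'\|v\|_0^2$. By Lemma 2.3, $\mathsf G^{-1}$ is uniformly bounded on $H^t$ for $|t|\le t_1$.

For $f\in H^\sigma$ put $v=\mathsf G^{-1}\mathsf E\Lambda^\sigma f$. Applying $\mathsf E$ to the equation for $v$ gives $\mathsf E\mathsf T\mathsf E^*v=\mathsf E\Lambda^\sigma f$. Thus the function $w=T\mathcal E^*\Lambda^\sigma v\in V_X$ satisfies $\mathcal Ew=\mathcal Ef$, which means $w=I_Xf$. We have shown
$$
\Lambda^\sigma I_X\Lambda^{-\sigma}=\mathsf T\mathsf E^*\mathsf G^{-1}\mathsf E .
$$
This proves the first statement, using density for $s<\sigma$. The second follows from Lemma 2.2 with $s=\max\{\beta,\sigma-t_1\}$ and (S1). $\square$

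## 4 Interpolation of rough manifold-to-manifold maps

Let $\mathcal N\subseteq\mathbb R^\ell$ be a smooth, compact, connected submanifold of positive dimension. Let $U$ be a uniform tubular neighborhood of radius $\hat\delta$, with smooth closest point projection $\mathcal P:U\to\mathcal N$. We write $I_{X,\mathcal N}f(x)$ for a point of $\mathcal N$ closest to $I_Xf(x)$, chosen arbitrarily if there are several. If $I_Xf(\mathcal M)\subseteq U$, this is the operator of [6].

Let $p_0\in\mathcal N$ have least Euclidean norm. Fix $R$ larger than the $H^\beta$-norm of the constant map $p_0$, and put
$$
\mathcal B=\{f\in H^\beta(\mathcal M,\mathbb R^\ell):\ f(\mathcal M)\subseteq\mathcal N,\ \|f\|_\beta\le R\}.
$$

### 4.1 General targets

**Theorem 4.1.** *Let $(m,\sigma)$ be regular and let $(\mu,p)$ be admissible for $\beta$. For $h\le h_0$ and $\rho\ge\rho_0$ the following hold, where $X$ ranges over $\mathcal X(h,\rho)$ and $f$ over $\mathcal B$.*

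1. *We have $\sup_{X,f}\sup_{x\in\mathcal M}\|f(x)-I_{X,\mathcal N}f(x)\|_2\asymp\min\{1,\Theta\}$.*
2. *If $\Theta\le c$, then $I_Xf(\mathcal M)\subseteq U$ for all $X$ and $f$, and $\sup_{X,f}\|f-I_{X,\mathcal N}f\|_{W_p^\mu}\asymp E_{\mu,p}$.*
3. *If $\Theta\ge C$, then $I_Xf(\mathcal M)\not\subseteq U$ for some $X$ and $f$.*

*Proof.* By (1.1), $\|f-I_Xf\|_{L_\infty}\le C\Theta$. Passing to a closest point at most doubles this error, and $\mathcal N$ is bounded. This is the upper bound in the first statement.

If $C\Theta\le\hat\delta/2$, then $I_Xf$ takes values in a fixed compact subset of $U$. There $\mathcal P$ agrees with a smooth function on $\mathbb R^\ell$. By (S4) and Lemma 2.2, $\|I_{X,\mathcal N}f\|_\beta\le C\rho^{\sigma-\beta}$. Since $f-I_{X,\mathcal N}f$ vanishes on $X$, (S1) gives the upper bound in the second statement.

For the lower bounds, take $X$ from Section 3.1 and $w=I_X\phi_*$. Let $\gamma$ be a unit speed geodesic of $\mathcal N$ with $\gamma(0)=p_0$, and put $v=\dot\gamma(0)$. Define
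$$
f=\gamma(\kappa\eta b_*),\qquad0<\kappa\le c_1L^{-1/2}\Theta .
$$
Then $\kappa\eta\le Cc_1h^{\beta-m/2}$. By (S4) and (3.3), $\|f-p_0\|_\beta\le Cc_1$, so $f\in\mathcal B$ if $c_1$ is small. On $X$ the map $f$ takes only the two values $p_0$ and $\gamma(\kappa\eta)$. Therefore
$$
I_Xf=(I_X1)\,p_0+\kappa w\,v',\qquad v'=\frac{\gamma(\kappa\eta)-p_0}{\kappa\eta}=v+O(\kappa\eta),\tag{4.1}
$$
and $I_X1=1+O(h^{\sigma-m/2})$ by (S1).

First choose $\kappa=c_1L^{-1/2}\min\{1,\Theta\}$. By minimality, the vector $p_0$ is normal to $\mathcal N$ at $p_0$, so $\mathcal P(\lambda p_0)=p_0$ for $\lambda$ near $1$. Also, $D\mathcal P(p_0)v=v$, $\|f-p_0\|_2\le\kappa\eta$, and $|w|\le C$ on the set $\Gamma$ of Lemma 3.2. Taylor's formula at $(I_X1)p_0$ thus gives
$$
e:=\kappa^{-1}v^{\mathrm T}(I_{X,\mathcal N}f-f)=w+O(\kappa+\eta+h^{\sigma-m/2})\quad\text{on }\Gamma .
$$
The remainder is at most $c_*$ if $c_1$, $h_0$ and $1/\rho_0$ are small. Lemma 3.2 and (3.3) now give the lower bounds in the first two statements.

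For the third, take $L=1$ and $\kappa=c_1\Theta$. Lemma 3.2 gives $\|w\|_{L_\infty}\ge c$, so (4.1) yields $\|I_Xf\|_{L_\infty}\ge c\Theta-C$. Since $U$ is bounded, the claim follows. $\square$

We can now say when quasi-uniformity may be removed from [6, Theorem 4.7].

**Corollary 4.2.**

1. *Let $(m,\sigma)$ be exceptional, $\sigma-t_1\le\beta<\sigma$, and $(\mu,p)$ admissible for $\beta$. For all $X$ with $h_X\le h_0$ and all $f\in\mathcal B$, we have $I_Xf(\mathcal M)\subseteq U$ and $\|f-I_{X,\mathcal N}f\|_{W_p^\mu}\le Ch_X^{\beta-\mu-m(1/2-1/p)_+}$.*
2. *Let $(m,\sigma)$ be regular or critical. For every $\beta\in(m/2,\sigma)$ there are a single map $f\in\mathcal B$ and sets $X_n$ with $h_{X_n}\to0$ and $\|I_{X_n}f\|_{L_\infty}\to\infty$.*

*Proof.* The first statement is proved like the upper bounds above, with Theorem 3.6 in place of (1.1).

For the second, Theorems 3.3 and 3.4 provide sets $X_n$ with $h_{X_n}\to0$ for which the norms of $I_{X_n}:H^\beta\to L_\infty$ are unbounded. By the uniform boundedness principle there is a $u\in H^\beta(\mathcal M)$ of arbitrarily small norm with $\|I_{X_n}u\|_{L_\infty}\to\infty$ along a subsequence. Reparametrize $\gamma$ near $0$ so that $v^{\mathrm T}\gamma(t)=t$. Then $f=\gamma\circ u$ lies in $\mathcal B$ and $v^{\mathrm T}I_{X_n}f=I_{X_n}u$. $\square$

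### 4.2 Stiefel manifolds

The error in (4.1) is almost tangential. It takes $I_Xf$ out of $U$, but it need not destroy the uniqueness of the closest point. We now determine when this happens for
$$
\mathcal N=\operatorname{St}(n,k)=\{S\in\mathbb R^{n\times k}:S^{\mathrm T}S=I_k\},\qquad n>k\ge1,
$$
which includes the spheres. A matrix of full rank has a unique closest point in $\mathcal N$, namely its polar factor [10], and this factor depends continuously on the matrix.

We need a localized error estimate for the Matérn functions, which are given by $\widehat\Phi(\omega)=(1+\|\omega\|_2^2)^{-\tau}$.

**Lemma 4.3.** *Let $\Phi$ be a Matérn function, $\sigma\ge1$, $0<\alpha\le1$ and $\alpha<\sigma-m/2$. Let $h_X\le h\le h_0$ and $x\in\mathcal M$. If $F_1,F_2\in H^\sigma(\mathcal M)$ satisfy $|F_i(y)|\le(h+\|y-x\|_2)^\alpha$, then*
$$
|I_X(F_1F_2)(x)|\le C\big(h^{2\alpha}+h^{\alpha+\sigma-m/2}\max_i\|F_i\|_\sigma\big).
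$$

*Proof.* In coordinates that flatten $\mathcal M$, convolution with $\Phi$ is a pseudodifferential operator of order $-2\tau$ with positive principal symbol. Up to a smooth positive density, the symbol of $T$ is obtained by integrating its symbol over the $d-m$ normal frequencies. Hence $T$ is an elliptic pseudodifferential operator of order $-2\sigma$. As it is invertible, $T^{-1}$ has order $2\sigma$.

Let $\nu=\delta_x-\sum_j\chi_j(x)\delta_{x_j}$. By (S1), $\|\nu\|_{-\sigma}\le Ch^{\sigma-m/2}$. The function $z=T\nu$ vanishes on $X$, so (S1) also gives $\|z\|_{\sigma-1}\le Ch^{\sigma+1-m/2}$.

For $1\le i\le d$ let $a_i(y)$ be the $i$th coordinate of $y-x$. The measure $a_i\nu$ is supported on $X$, so $\langle a_i\nu,a_iz\rangle=0$. The operator $[T,a_i]T^{-1}$ has order $-1$ and does not depend on $x$. Therefore
$$
c\|a_i\nu\|_{-\sigma}^2\le\langle a_i\nu,T(a_i\nu)\rangle=\langle a_i\nu,[T,a_i]T^{-1}z\rangle\le C\|a_i\nu\|_{-\sigma}\|z\|_{\sigma-1}.
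$$
Thus $\|a_i\nu\|_{-\sigma}\le Ch^{\sigma+1-m/2}$, and the same holds for the constant $a_0=h$. Put $\Xi=(\sum_{i=0}^da_i^2)^{1/2}$ and $g_i=a_i/\Xi^2$. Since $\sum a_ig_i=1$, we obtain
$$
|\langle\nu,F_1F_2\rangle|\le Ch^{\sigma+1-m/2}\max_i\|g_iF_1F_2\|_\sigma.\tag{4.2}
$$

The function $\Xi$ is positive and Lipschitz. We can therefore cover $\mathcal M$, with bounded overlap, by coordinate balls $B_j$ of radii $r_j$ such that $\Xi\asymp r_j$ on $B_j$. Then $r_j\ge ch$, and each dyadic range of radii occurs a bounded number of times. Take an adapted partition of unity $\theta_j$.

After $B_j$ is rescaled to unit size, $r_j\theta_jg_i$ has bounded derivatives. With $F=(F_1,F_2)$, the product estimate in (S4) gives
$$
\|\theta_jg_iF_1F_2\|_\sigma\le Cr_j^{m/2-\sigma-1}\,r_j^\alpha\big(r_j^\alpha+r_j^{\sigma-m/2}|F|_{H^\sigma(B_j)}\big).
$$
We have $2\alpha-1+m/2-\sigma<0$ and $\alpha\le1$. Summing the squares and using (S3), we get
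$$
\|g_iF_1F_2\|_\sigma\le C\big(h^{2\alpha-1+m/2-\sigma}+h^{\alpha-1}\|F\|_\sigma\big).
$$
It remains to insert this into (4.2) and to note that $|F_1F_2(x)|\le h^{2\alpha}$. $\square$

**Theorem 4.4.** *Let $(m,\sigma)$ be regular, $\mathcal N=\operatorname{St}(n,k)$ with $n>k$, and $\alpha=\min\{1,\beta-m/2\}$. Let $h\le h_0$ and $\rho\ge\rho_0$.*

1. *Let $\Phi$ be a Matérn function and $\beta\ne m/2+1$. If $h^\alpha\Theta\le c$, then $I_Xf$ has full rank everywhere, for all $X\in\mathcal X(h,\rho)$ and $f\in\mathcal B$. The map $I_{X,\mathcal N}f$ is then uniquely defined, continuous and homotopic to $f$.*
2. *Let $\Phi$ be any function as in Section 2. If $h^\alpha\Theta\ge C$, there are $X\in\mathcal X(h,\rho)$, $f\in\mathcal B$ and $x\in\mathcal M$ such that the first column of $I_Xf(x)$ vanishes. The closest point to $I_Xf(x)$ is then not unique.*

*Proof.* For the first statement, fix $x\in\mathcal M$ and a nearest site $x_0\in X$. Put $S_0=f(x_0)$ and $F=f_q-S_0$, with $f_q$ from Lemma 2.2. Since $\beta\ne m/2+1$, the space $H^\beta$ embeds into $C^{0,\alpha}$. Hence
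$$
\|F(y)\|_2\le C(h+\|y-x\|_2)^\alpha,\qquad\|F\|_\sigma\le Cq^{\beta-\sigma}.
$$
On $X$, the constraint $f^{\mathrm T}f=I_k$ gives $S_0^{\mathrm T}f+f^{\mathrm T}S_0=2I_k-F^{\mathrm T}F$. We interpolate this identity and apply Lemma 4.3 to the entries of $F^{\mathrm T}F$. For $S=I_Xf(x)$ this gives
$$
S_0^{\mathrm T}S+S^{\mathrm T}S_0=2I_k+O\big(h^{\sigma-m/2}+h^{2\alpha}+h^\alpha\Theta\big).
$$
This matrix is positive definite if $h_0$ and $c$ are small. The same is true with $f(x)$ in place of $S$, and hence with every convex combination of $S$ and $f(x)$. All these combinations therefore have full rank. Their polar factors form a homotopy in $\mathcal N$ from $I_{X,\mathcal N}f$ to $f$.

For the second statement, take $X$ from Section 3.1 with $L=1$. Let $J$ index the sites coming from $Y_+$, and put $W=\rho^{\sigma-1/2}$. Since $\sum_{j\in J}\chi_j=I_X\phi_*/\eta$, Lemma 3.2 provides a point $x$ with
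$$
\Big|\sum_{j\in J}\chi_j(x)\Big|\ge cW.\tag{4.3}
$$
A combination $g$ of the bumps in $b_*$ whose coefficient vector has Euclidean norm $1$ satisfies $|g|\le1$ and $\|g\|_\sigma\le Cq^{m/2-\sigma}$. By (S1), $|I_Xg(x)|\le C\rho^{\sigma-m/2}$. Taking the supremum over such $g$ gives
$$
\Big(\sum_{j\in J}\chi_j(x)^2\Big)^{1/2}\le C\rho^{\sigma-m/2}.\tag{4.4}
$$

We use this to find two separated groups of sites that both influence the value at $x$. Keep only those $j\in J$ for which $\chi_j(x)$ has the sign of the sum in (4.3), and give them the masses $|\chi_j(x)|$. In the coordinates $y\in B$ of the patch, a slab $\xi\le y_1\le\xi+\lambda$ with $\lambda\ge\varepsilon$ contains at most $C\lambda\rho^{m-1}$ of these sites. By (4.4) its mass is at most $C\lambda^{1/2}W$. In particular, the total mass is $\asymp W$.

Fix $\lambda$ so small that no such slab carries more than a quarter of the total mass. Let $\xi$ be a median of $y_1$ with respect to the masses. The groups $J_-=\{y_1\le\xi\}$ and $J_+=\{y_1>\xi+\lambda\}$ then both have mass $\asymp W$. Let $b_\pm$ be the sums of the corresponding bumps.

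Choose a smooth function $\vartheta_0$ that equals $c_2h^\alpha y_1$ on the patch. We cut it off at scale $h$ if $\alpha<1$, and at a fixed scale if $\alpha=1$. In either case $\|\vartheta_0\|_\beta\le Cc_2$ and $\|\vartheta_0\|_\sigma\le Ch^{m/2-\sigma}$. For $t=(t_+,t_-)\in\mathbb R^2$ define
$$
\vartheta=\vartheta_0+t_+b_++t_-b_-,\qquad f=(\cos\vartheta\,e_1+\sin\vartheta\,e_n,\ e_2,\dots,e_k).
$$
All points of $\mathcal N$ have the same norm, so by (S4) we have $f\in\mathcal B$ whenever $\|\vartheta\|_\beta$ is below a fixed constant. We fix $c_2$ so that $\|\vartheta_0\|_\beta$ is at most half of that constant.

Identify the first column of $f$ with $e^{\mathrm i\vartheta}$. The first column of $I_Xf(x)$ is then
$$
z_0+W_+(e^{\mathrm it_+}-1)+W_-(e^{\mathrm it_-}-1),\qquad W_\pm=\sum_{j\in J_\pm}\chi_j(x)e^{\mathrm i\vartheta_0(x_j)},\tag{4.5}
$$
where $z_0=I_X(e^{\mathrm i\vartheta_0})(x)$ is bounded by (S1) and (S4). By the choice of $J_\pm$, we have $|W_\pm|\asymp W$, and the angle between $W_+$ and $W_-$ is $\asymp h^\alpha$. The real-linear map $\mathcal At=\mathrm iW_+t_++\mathrm iW_-t_-$ therefore satisfies $\|\mathcal A^{-1}\|\le C/(Wh^\alpha)$.

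Write (4.5) as $z_0+\mathcal At+\mathcal Q(t)$, where $|\mathcal Q(t)|\le CW\|t\|_2^2$. For a suitable constant $C_2$, the map $t\mapsto-\mathcal A^{-1}(z_0+\mathcal Q(t))$ sends the disc of radius $t_*=C_2/(Wh^\alpha)$ into itself, provided $Wh^{2\alpha}$ is large. This is the case, since $Wh^{2\alpha}\ge h^\alpha\Theta$. By Brouwer's theorem, (4.5) has a zero in this disc.

Finally, as in (3.1),
$$
t_*\|b_\pm\|_\beta\le\frac{Ch^{m/2-\beta}\rho^{\beta-1/2}}{Wh^\alpha}=\frac C{h^\alpha\Theta},
$$
so $f\in\mathcal B$ if $h^\alpha\Theta$ is large. When the first column of $I_Xf(x)$ vanishes, changing the sign of the first column of a closest point gives a second one. $\square$

## 5 Examples

A Wendland function $\Phi_{d,k}$ restricted to an $m$-dimensional manifold has $\sigma=k+(m+1)/2$. On curves this is an integer, so the pair $(m,\sigma)$ is exceptional. This covers the kernels of the two academic examples in [6], where $\mathcal M=S^1$ and $\sigma=2$ or $\sigma=4$. By Corollary 4.2, they interpolate slightly rougher maps at the full order on all sufficiently dense sets.

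The crystallographic example in [6] uses $\Phi_{3,1}$ on $S^2$. Here $\sigma=5/2$, which is regular. For maps in $H^{3/2}$ we have $\Theta=h^{1/2}\rho$, so the worst-case uniform error tends to zero exactly when $\rho=o(h^{-1/2})$. At this threshold our sets have $N\asymp h^{-2}$ sites and are quasi-uniform except for about $N^{1/4}$ of them. These lie on two short zigzags with spacing of order $h^{3/2}$ and amplitude of order $h^2$. For the Matérn kernel of the same smoothness and a Stiefel target, the closest point stays unique up to $\rho\asymp h^{-1}$.

Some questions remain open. We have not determined the best value of $t_1$ in Theorem 3.6, nor the exact logarithmic factor in the critical case. The first part of Theorem 4.4 is not proved for compactly supported kernels or for $\beta=m/2+1$, and we have not treated the penalized least-squares operator of [6].
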